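\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf Recurrence and transience of a two-station cascade system and distribution-free stability for multiple stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-station cascade system, station 2 takes over a waiting customer of station 1 when it is empty and the first queue exceeds a threshold. For independent $i.i.d.$ interarrival and service times with finite means, Miyazawa and Morozov found the region of positive Harris recurrence, provided that the interarrival times are unbounded and spread out. We replace this proviso by the assumption that neither station is of type $D/D/1$, and we also treat the boundary of the region. The state is tight inside the region and grows linearly outside its closure. On the boundary, the expected fraction of time spent in any bounded set vanishes, but the state almost surely does not tend to infinity, except possibly at the corner where both loads equal one. The corner is no exception if the interarrival times have finite variances, and no moment of lower order suffices. For $k$ stations with unbounded and spread-out interarrival times, we give an explicit necessary and sufficient condition for stability under all distributions with given rates. We also prove that, for $k\ge3$, the stability region of the exponential system is not semialgebraic.
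\end{abstract}

\section{Introduction}

We study the long-run behavior of two single-server stations with renewal arrivals and $i.i.d.$ service times. Whenever station 1 holds more than $c_1\ge1$ customers and station 2 is empty, one waiting customer is transferred to station 2. There it is served only while no exogenous customer of station 2 is present. This model is called a two-station cascade system.

Let $\lambda_i$ and $\mu_i$ be the arrival and service rates at station $i$, let $\rho_i=\lambda_i/\mu_i$, and let $\mu_{1|2}$ be the service rate of transferred customers. Morozov and Steyaert \cite{MS} obtained sufficient conditions for stability by a regenerative method. Delgado and Morozov \cite{DM} used fluid models, leaving a gap between their necessary and their sufficient conditions. The gap was closed by Miyazawa and Morozov \cite[Theorem 3.1]{MM}. For unbounded and spread-out interarrival times, they proved that the system is positive Harris recurrent if and only if
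\begin{equation}\label{eq:MM}
\rho_2<1,\qquad \lambda_1<\mu_1+\mu_{1|2}(1-\rho_2).
\end{equation}
Their extension to $k\ge3$ stations involves unknown stationary probabilities. An explicit condition was conjectured in \cite{MMc} and disproved by Kim and Kim \cite{KK}.

In this paper, we strengthen the two-station theorem in both its hypothesis and its conclusion. Assuming finite means, and excluding only stations of type $D/D/1$, we prove that \eqref{eq:MM} is necessary and sufficient for tightness. We then separate recurrence from transience when \eqref{eq:MM} fails. The system is recurrent on the boundary of \eqref{eq:MM} away from the corner $\rho_1=\rho_2=1$, with no further moment condition. At the corner it is recurrent if the interarrival times have finite variances, but it can be transient if only moments of a given order $q<2$ are assumed. Here recurrence means that the state almost surely does not tend to infinity. Under the assumptions of \cite{MM}, we obtain null Harris recurrence.

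For $k$ stations we keep the assumptions of \cite{MM} and ask how far an explicit condition like \eqref{eq:MM} can go. We determine exactly the rates for which the system is stable under all distributions. On the other hand, for $k\ge3$, no finite system of polynomial inequalities in the rates describes stability, even for exponential distributions. This rules out every algebraic repair of the conjecture in \cite{MMc}.

Recurrence at critical load is known for several related models. These include random walks in a quadrant \cite{AFM}, Jackson networks \cite{Po}, and two-dimensional Lindley processes. For the last, Cygan and Kloas \cite{CK} prove recurrence for independent centered coordinates with finite variances. Peign\'e and Woess \cite{PW} allow dependence and also treat one critical and one stable coordinate, under moments of order greater than two. In the cascade system with only finite means, the main difficulty is that the critical queue might become short only during increasingly long services or busy periods. We exclude this by an estimate for renewal intervals that cover a deadline which can only move earlier.

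The paper has six sections. Section~\ref{sec:markov} gives the notions of stability and the deadline estimate. Section~\ref{sec:two} states the two-station results, and Section~\ref{sec:proof} proves the main one. Section~\ref{sec:k} treats $k$ stations, and Section~\ref{sec:end} lists what remains open. The appendix contains two auxiliary proofs and the transient example.

\section{Markov process and recurrence}\label{sec:markov}

Let $X(\cdot)$ be a right-continuous strong Markov process whose states are vectors with nonnegative entries, and let $|x|$ be the sum of the entries of $x$. We write $\PP_x$ for its law when $X(0)=x$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\begin{definition}
The process $X(\cdot)$ is called tight, null, or non-evanescent if, for every initial state $x$, it satisfies (a), (b) or (c), respectively.
\begin{itemize}
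\item[(a)] $\lim_{K\to\infty}\sup_{t\ge0}\PP_x(|X(t)|>K)=0$.
\item[(b)] $\lim_{t\to\infty}t^{-1}\int_0^t\PP_x(|X(u)|\le K)\,du=0$ for every $K$.
\item[(c)] $\PP_x(\liminf_{t\to\infty}|X(t)|<\infty)=1$.
\end{itemize}
\end{definition}

These notions need no irreducibility. They are related to Harris recurrence as follows, with the terminology of \cite{MT}.

\begin{proposition}[Theorem 3.2 of \cite{MT}]\label{pro:MT}
An irreducible $T$-process is Harris recurrent if and only if it is non-evanescent. It is positive Harris recurrent if and only if, for every $x$,
\[
\lim_{K\to\infty}\liminf_{t\to\infty}\frac1t\int_0^t\PP_x(|X(u)|\le K)\,du=1 .
\]
\end{proposition}

We will prove non-evanescence by finding random times at which the state is tight.

\begin{lemma}\label{lem:fatou}
Let $U(\cdot)$ be a nonnegative right-continuous process, and let $\theta_n\in[0,\infty]$ be random times tending to infinity. If the variables $U(\theta_n)1(\theta_n<\infty)$ are tight, then $\liminf_{t\to\infty}U(t)<\infty$ a.s.\ on the event that all $\theta_n$ are finite.
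\end{lemma}

\begin{proof}
By Fatou's lemma, the probability that all $\theta_n$ are finite and $U(t)\to\infty$ is at most $\liminf_n\PP(\theta_n<\infty,U(\theta_n)>K)$ for every $K$.
\end{proof}

In the next lemma, $\ell_n$ should be read as the time left to a deadline after $n$ renewals.

\begin{lemma}\label{lem:deadline}
Let $(\G_n)_{n\ge0}$ be a filtration. Let $(\xi_n,\eta_n,\zeta_n)$, $n\ge1$, be identically distributed in $(0,\infty)\times[0,\infty)^2$, with $\EE\eta_1<\infty$. Assume that $\xi_n$ is $\G_n$-measurable and that $(\xi_{n+1},\eta_{n+1},\zeta_{n+1})$ is independent of $\G_n$. Let $\ell_n\in[-\infty,\infty]$ be $\G_n$-measurable and satisfy $\ell_{n+1}\le\ell_n-\xi_{n+1}$. Put
\[
\zeta^*=\sup\{\zeta_{n+1};\ n\ge0,\ 0\le\ell_n\le\eta_{n+1}\},\qquad \sup\emptyset=0 .
\]
Then $\PP(\zeta^*>K)\le C\,\EE[(1+\eta_1)1(\zeta_1>K)]$ for $K\ge0$, where $C$ depends only on the law of $\xi_1$. In particular, $\zeta^*$ is tight uniformly over all such sequences $(\ell_n)$.
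\end{lemma}

\begin{proof}
Fix an integer $m\ge0$. Starting from the first $n$ with $\ell_n\in[m,m+1)$, we see that the expected number of such $n$ is at most $C=\sum_{j\ge0}\PP(\xi_1+\dots+\xi_j\le1)<\infty$. By independence,
\[
\PP(\zeta^*>K)\le\sum_{m\ge0}\sum_{n\ge0}\PP(\ell_n\in[m,m+1))\,\PP(\eta_1\ge m,\zeta_1>K),
\]
and the bound follows.
\end{proof}

\section{Two-station cascade system}\label{sec:two}

Exogenous customers of station $i$ form class $i$. Their interarrival times are $\tau_{e,i}(n)$, and they are served in order of arrival with service times $\tau_{s,i}(n)$. Transferred customers form class $1|2$ and have service times $\tau_{s,1|2}(n)$. These five sequences are independent. Each is $i.i.d.$ and strictly positive, with finite mean $1/\lambda_i$, $1/\mu_i$ or $1/\mu_{1|2}$. We drop $n$ to denote a generic element, and abbreviate $\nu=\mu_{1|2}$.

Let $Q_v(t)$ be the number of class-$v$ customers present at time $t$. As soon as $Q_1>c_1$ and $Q_2=Q_{1|2}=0$, a class-1 customer who is not in service is transferred. Class 2 has preemptive-resume priority over class $1|2$. Simultaneous events are processed in any fixed order. Let $R_{e,i}(t)$ and $R_{s,v}(t)$ be the residual interarrival and service times, where $R_{s,v}=0$ if $Q_v=0$. Then
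\[
X=(Q_1,Q_2,Q_{1|2},R_{e,1},R_{e,2},R_{s,1},R_{s,2},R_{s,1|2})
\]
is a strong Markov process. Its initial state may be any state compatible with these rules, and the five sequences supply the times that follow the initial residual ones.

\begin{assumption}\label{ass:nd}
For each $i=1,2$, at least one of $\tau_{e,i}$ and $\tau_{s,i}$ is not a.s.\ constant.
\end{assumption}

Define
\[
d_1=\lambda_1-\mu_1-\nu(1-\rho_2)^+,\qquad d_2=\lambda_2-\mu_2,\qquad d=\max(d_1,d_2),
\]
so that \eqref{eq:MM} reads $d<0$. Our main result is the following.

\begin{theorem}\label{thr:main}
Under Assumption~\ref{ass:nd}, the following statements hold.
\begin{itemize}
\item[(i)] If $d<0$, then $X(\cdot)$ is tight.
\item[(ii)] If $d>0$, then $\liminf_{t\to\infty}(Q_1(t)+Q_2(t))/t>0$ a.s.\ for every initial state.
\item[(iii)] If $d=0$, then $X(\cdot)$ is null.
\item[(iv)] If $d=0$ and $(\rho_1,\rho_2)\ne(1,1)$, then $X(\cdot)$ is non-evanescent.
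\item[(v)] If $\rho_1=\rho_2=1$ and $\EE\tau_{e,i}^2<\infty$ for $i=1,2$, then $X(\cdot)$ is non-evanescent.
\end{itemize}
\end{theorem}

Call the arrivals \emph{regular} if each interarrival distribution has unbounded support and has a convolution power with a nonzero absolutely continuous component. This is Assumption 3.1 of \cite{MM}. It implies our Assumption~\ref{ass:nd}, and it makes $X(\cdot)$ an irreducible $T$-process \cite[Lemma 3.1]{MM}. Proposition~\ref{pro:MT} therefore gives the next result, whose first assertion is the theorem of \cite{MM}.

\begin{corollary}
Let the arrivals be regular. Then $X(\cdot)$ is positive Harris recurrent if and only if $d<0$. It is null Harris recurrent in cases (iv) and (v), and it tends to infinity a.s.\ if $d>0$.
\end{corollary}

Part (v) asks nothing of the service times beyond finite means. The order of its moment condition cannot be lowered, as we prove in Appendix~\ref{app:example}.

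\begin{theorem}\label{thr:example}
For every $q\in[1,2)$, $c_1\ge1$ and $\nu>0$, there is a system with regular arrivals, exponential service times, $\rho_1=\rho_2=1$ and $\EE\tau_{e,1}^q+\EE\tau_{e,2}^q<\infty$, for which $|X(t)|\to\infty$ a.s.\ when it starts empty.
\end{theorem}

\begin{remark}
Assumption~\ref{ass:nd} allows bounded, lattice and even constant interarrival times. It cannot simply be omitted: if both stations are of type $D/D/1$ with $\rho_1=\rho_2=1$, then $d=0$ but the queues are bounded. Parts (i) and (ii) are what the fluid model of \cite{DM} suggests. The main content of Theorem~\ref{thr:main} lies in (iii)--(v), where that model has zero drift.
\end{remark}

\section{System dynamics and proof of Theorem \ref{thr:main}}\label{sec:proof}

Assumption~\ref{ass:nd} is in force in this section. We write $f(s,t]=f(t)-f(s)$, and $\|x\|$ for the sum of the entries of $x$ other than the two residual interarrival times.

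\subsection{Dynamics of the system}

Let $A_i(t)$ count class-$i$ arrivals in $(0,t]$. Let $B_v(t)$ be the service effort given to class $v$ by time $t$, and let $N_v(y)$ be the number of class-$v$ completions produced by effort $y$. Put $I_2(t)=t-B_2(t)$, $Z=Q_1+Q_{1|2}$ and $b=c_1+1$. Then
\begin{equation}\label{eq:Z}
Z(t)=Z(0)+A_1(t)-N_1(B_1(t))-N_{1|2}(B_{1|2}(t)).
\end{equation}
The effort that is available to classes $1$ and $1|2$ but unused is
\[
Y(t)=[t-B_1(t)]+[I_2(t)-B_{1|2}(t)].
\]
Both brackets are nondecreasing. Since $Z>b$ implies $Q_1>c_1$, the process $Y$ increases only when $Z\le b$.

Class 2 forms a $GI/G/1$ queue, whose workload we denote by $W_2$. We use the following standard facts \cite[Chapter X]{As}. We have $I_2(t)/t\to(1-\rho_2)^+$ a.s. If $\rho_2\le1$, the epochs $T_0<T_1<\cdots$ of class-2 arrivals with zero waiting time are finite. They cut this queue into $i.i.d.$ cycles, each a busy period followed by an idle period, and the latter is positive with positive probability. The mean cycle length is finite if $\rho_2<1$.

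The first class-2 arrival finds a workload of at most $W_2(0)$. Hence, if $\rho_2\le1$, the variables
\begin{equation}\label{eq:initial}
T_0-R_{e,2}(0),\qquad B_2(T_0),\qquad \sup_{u<T_0}\,(Q_2(u)+W_2(u))
\end{equation}
are tight uniformly over $\|x\|\le K$, for each $K$.

\subsection{Auxiliary lemmas}

The first lemma bounds the state at deterministic times. It is proved in Appendix~\ref{app:fixed}.

\begin{lemma}\label{lem:fixed}
Let $\rho_2<1$, $K<\infty$ and $0<\eps<\min(\mu_1,\nu,1-\rho_2)$. There are random variables $\Delta(t)$, tight uniformly over $t\ge0$ and $\|x\|\le K$, such that:
\begin{itemize}
\item[(a)] $R_{s,1}(t)$, $R_{s,1|2}(t)$ and $Q_2(t)+W_2(t)$ are at most $\Delta(t)$, and so is $R_{e,i}(t)$ if $t\ge R_{e,i}(0)$;
\item[(b)] $I_2(s,t]\ge(1-\rho_2-\eps)(t-s)-\Delta(t)$ for $0\le s\le t$;
\item[(c)] $Z(t)\le\Delta(t)+\sup_{0\le s\le t}\{(\lambda_1-\mu_1+2\eps)(t-s)-(\nu-\eps)I_2(s,t]\}$.
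\end{itemize}
\end{lemma}

The next two lemmas concern the part of the boundary where $d_1=0>d_2$.

\begin{lemma}\label{lem:waste}
If $d_1=0>d_2$, then $\sup_{|x|\le K}\PP_x(Y(t)\le1)\to0$ as $t\to\infty$, for every $K$.
\end{lemma}

\begin{proof}
Let $A^0,N_1^0,N_{1|2}^0$ be the counting processes of the partial sums of $\tau_{e,1},\tau_{s,1},\tau_{s,1|2}$, and let $I^0(u)=I_2(T_0,T_0+u]$. Set all four to zero for $u\le0$. They are independent, and their laws do not depend on $x$. For $a\ge K+1$, put
\[
S_a(u)=A^0(u)-N_1^0(u-a)-N^0_{1|2}(I^0(u-a)-a).
\]
If $|x|\le K$, $T_0\le a$ and $Y(t)\le1$, then \eqref{eq:Z} gives $0\le Z(u)\le K+1+S_a(u)$ for all $u\le t$. Since $T_0$ is tight uniformly over $|x|\le K$, it suffices to prove that $\inf_{u\ge0}S_a(u)=-\infty$ a.s.\ for each $a$.

Take independent two-sided versions $A^*,N_1^*,N_{1|2}^*,I^*$ that have stationary increments and vanish at $0$. Realize each original process as the part of its version that follows the first positive renewal epoch. If an integer $m$ exceeds these four epochs, then for $u\ge0$,
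\[
S_a(u)-2\le S^*(u):=A^*(u+m)-N_1^*(u-a)-N^*_{1|2}(I^*(u-a)-a-m).
\]
So it suffices to show, for each deterministic $m$, that $V_n=S^*(n)-S^*(0)$ is a.s.\ unbounded below. This sequence has stationary increments, as one sees by conditioning on $I^*$, and $V_n/n\to d_1=0$ a.s.

We use an argument of the kind found in \cite{Ke}. Let $G_n=\inf_{j\ge n}V_j$, and suppose that $\Gamma=\{G_0>-\infty\}$ has positive probability. This event is invariant under the shift of the increments. Under $\PP(\cdot\,|\,\Gamma)$, the sequences $V_n-G_n$ and $G_{n+1}-G_n\ge0$ are therefore stationary. From $G_0\le G_n\le V_n$ we get $G_n/n\to0$, so the ergodic theorem gives $G_n=G_0$ for all $n$. Thus $V_n=(V_n-G_n)+G_0$ is tight under $\PP(\cdot\,|\,\Gamma)$.

On the other hand, $V_n$ is a sum of three independent integer-valued terms. By Assumption~\ref{ass:nd}, one of them is, up to sign, a renewal count $N(n)$ with a nonconstant step $\tau$. For $j\ge1$ and any $M$,
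\[
\PP(N(n)=j)\le\PP(\tau>M)+\PP(\text{the $j$-th epoch lies in }[n-M,n]).
\]
The last term tends to zero as $n\to\infty$ for each $j$. It also tends to zero as $j\to\infty$ uniformly in $n$, by the decay of concentration functions of nondegenerate random walks. Since $\PP(N(n)=0)\to0$ as well, we get $\sup_j\PP(V_n=j)\to0$. This contradicts tightness on $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:passage}
Let $d_1=0>d_2$ and $\sigma_t=\inf\{u\ge t;\,Z(u)\le b\}$. For every initial state, $\sigma_t$ is a.s.\ finite and the family $\{\|X(\sigma_t)\|;\,t\ge0\}$ is tight.
\end{lemma}

\begin{proof}
Finiteness follows from Lemma~\ref{lem:waste} and the Markov property. By Lemma~\ref{lem:fixed}(a), all entries of $X(t)$ other than $Q_1(t)$ are tight. So it suffices to consider $\sigma=\sigma_0$, uniformly over the initial states whose entries other than $Q_1$ are at most $K$. Since $Y(\sigma)=0$,
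\begin{equation}\label{eq:sigma}
\sigma=\inf\{u\ge0;\ Z(0)+A_1(u)-N_1(u)-N_{1|2}(I_2(u))\le b\}.
\end{equation}

Let $f$ be one of $N_1$, $N_{1|2}$ and $I_2$. We define points $y_n$ as follows, and put $\xi_{n+1}=y_{n+1}-y_n$.
\begin{itemize}
\item If $f=N_v$, let $y_n=R_{s,v}(0)+\sum_{j\le n}\tau_{s,v}(j)$ and $\eta_{n+1}=\zeta_{n+1}=\xi_{n+1}$.
\item If $f=I_2$, let $y_n=T_n$. Let $\eta_{n+1}$ be the length of the busy period starting at $T_n$, and $\zeta_{n+1}$ the supremum of $Q_2+W_2$ over it.
\end{itemize}
In each case, $f$ is nondecreasing and is constant on $[y_n,y_n+\eta_{n+1})$. Let $H=I_2$ if $f=N_{1|2}$, and $H(u)=u$ otherwise, with $H(\infty)=\infty$. Let $\G_n$ be generated by $A_1$, the other two functions, and the input that determines $y_n$ and $f$ on $[0,y_n]$.

Now freeze $f$ at $y_n$. That is, define $\sigma^{(n)}\in[0,\infty]$ by \eqref{eq:sigma} with $f(\cdot\wedge y_n)$ in place of $f$. It is $\G_n$-measurable. Freezing later gives more departures, so $\sigma^{(n+1)}\le\sigma^{(n)}$. Hence $\ell_n=H(\sigma^{(n)})-y_n$ satisfies the hypotheses of Lemma~\ref{lem:deadline}.

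If $y_n\le H(\sigma)<y_n+\eta_{n+1}$, freezing changes nothing up to time $\sigma$. Then $\sigma^{(n)}=\sigma$ and $0\le\ell_n<\eta_{n+1}$, so $\zeta_{n+1}\le\zeta^*$. It follows that $R_{s,v}(\sigma)\le\max(K,\zeta^*)$ when $f=N_v$. When $f=I_2$, it follows that $Q_2(\sigma)+W_2(\sigma)$ is at most the larger of $\zeta^*$ and the last variable in \eqref{eq:initial}. As $Z(\sigma)\le b$, the proof is complete.
\end{proof}

When $\rho_2=1$, we compare the system with two independent queues. Give each class-1 customer, from the outset, the service time it would need at station 1, and always transfer the last customer in line. The law of $X(\cdot)$ is unchanged, because no decision depends on a service time before that service begins. Let $\widehat Q_1$ and $\widehat W_1$ be the queue length and workload of the $GI/G/1$ queue that has the same customers and no transfers. Put
\[
U=(\widehat Q_1+\widehat W_1+R_{e,1})+(Q_2+W_2+R_{e,2}).
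\]
The two processes in parentheses are independent.

\begin{lemma}\label{lem:compare}
If $\liminf_{t\to\infty}U(t)<\infty$ a.s., then $\liminf_{t\to\infty}|X(t)|<\infty$ a.s.
\end{lemma}

\begin{proof}
Consider the unfinished work at station 1 of a given customer and its predecessors. In both systems it has the same upward jumps and decreases at unit rate while positive, and transfers only reduce it. So every customer leaves station 1 no later than it would without transfers. Thus $Q_1\le\widehat Q_1$, $R_{s,1}\le\widehat W_1$, and $|X|\le1+U+R_{s,1|2}$.

Let $\G_0$ be generated by all input except $\tau_{s,1|2}(\cdot)$. Choose $\G_0$-measurable finite times $\theta_j\ge j$ with $U(\theta_j)\le\liminf_tU(t)+1$. Let $s_n$ be the time at which the service $\tau_{s,1|2}(n+1)$ begins. Put $\ell_n=I_2(s_n,\theta_j]$ if $s_n\le\theta_j$, and $\ell_n=-\infty$ otherwise. Apply Lemma~\ref{lem:deadline} with $\xi_n=\eta_n=\zeta_n=\tau_{s,1|2}(n)$ and $\G_n=\G_0\vee\sigma(\xi_1,\dots,\xi_n)$. Since $R_{s,1|2}(\theta_j)\le\max(R_{s,1|2}(0),\zeta^*)$, the sequence $|X(\theta_j)|$ is tight, and Lemma~\ref{lem:fatou} applies.
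\end{proof}

For $\rho_1\le1$, let $\widehat T_0<\widehat T_1<\cdots$ be the epochs at which the cycles of the queue $\widehat Q_1$ start. The last lemma is a continuous-time relative of \cite[Proposition 3.4]{CK} that needs no second moment of the service times. It is proved in Appendix~\ref{app:meet}.

\begin{lemma}\label{lem:meet}
Under the hypotheses of Theorem~\ref{thr:main}(v), $\liminf_{m+n\to\infty}|T_m-\widehat T_n|<\infty$ a.s.
\end{lemma}

\subsection{The proof of Theorem \ref{thr:main}}

\emph{Part (i).} Choose $\eps$ so small that $\lambda_1-\mu_1+2\eps\le(\nu-\eps)(1-\rho_2-\eps)$. By Lemma~\ref{lem:fixed}(b) and (c), $Z(t)\le(1+\nu)\Delta(t)$. The other entries of $X(t)$ are tight by (a).

\medskip\noindent
\emph{Part (ii).} We have $Q_2(t)\ge A_2(t)-N_2(t)$ and $Z(t)\ge A_1(t)-N_1(t)-N_{1|2}(I_2(t))$. Divided by $t$, the right sides converge a.s.\ to $d_2$ and $d_1$.

\medskip\noindent
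\emph{Part (iii).} Let $J=I_2$ if $d_2=0$, and $J=Y$ otherwise. We claim that $J(t)/t\to0$ a.s. This is known for $I_2$. If $d_1=0>d_2$, then \eqref{eq:Z} and the strong law give, uniformly in $u\le t$,
\[
Z(u)=\mu_1[u-B_1(u)]+\nu[I_2(u)-B_{1|2}(u)]+o(t).
\]
If $Z>b$ throughout $[0,t]$, then $Y(t)=0$. Otherwise let $s=\sup\{u\le t;\,Z(u)\le b\}$. Then $Z(s)\le b+1$, so $Y(t)=Y(s)=o(t)$. This proves the claim. Since $J(t)\le2t$, also $\EE_xJ(t)=o(t)$.

Given $K$, there is $L$ such that $\PP_x(J(L)>1)\ge1/2$ for all $|x|\le K$. For $J=Y$ this is Lemma~\ref{lem:waste}. For $J=I_2$ it follows from \eqref{eq:initial} and $I_2(T_0,T_0+u]\to\infty$. By the Markov property, for every initial state,
\[
\frac12\int_0^t\PP_x(|X(u)|\le K)\,du\le\int_0^t\EE_xJ(u,u+L]\,du\le L\,\EE_xJ(t+L)=o(t).
\]

\medskip\noindent
\emph{Part (iv).} First let $d_1=0>d_2$. In view of Lemma~\ref{lem:passage}, it remains to deal with the residual interarrival times, which we do by waiting until both have expired. For an initial state with $\|x\|\le K$, let $r=\max_iR_{e,i}(0)$. We claim that $|X(r)|$ is tight uniformly over these states. By Lemma~\ref{lem:fixed}(a), only $Z(r)$ has to be bounded.

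If $r=R_{e,1}(0)$, then $Z(r)\le K+1$. Otherwise no class-2 customer arrives before $r$, so $I_2(s,r]\ge r-s-W_2(0)$. Because $\lambda_1-\mu_1=\nu(1-\rho_2)<\nu$, we may choose $\eps$ with $\lambda_1-\mu_1+2\eps\le\nu-\eps$. Lemma~\ref{lem:fixed}(c) then gives $Z(r)\le\Delta(r)+\nu W_2(0)$, which proves the claim.

By the claim, Lemma~\ref{lem:passage} and the strong Markov property, $|X|$ is tight along the times $\sigma_n+\max_iR_{e,i}(\sigma_n)\ge n$. Lemma~\ref{lem:fatou} gives non-evanescence.

The remaining case is $\rho_1<1=\rho_2$. The first summand of $U$ is tight at deterministic times, by Lemma~\ref{lem:fixed}(a) with the queue $\widehat Q_1$ in the role of station 2. By independence it is tight along $(T_n)$. The second summand has the same law at every $T_n$. Lemmas~\ref{lem:fatou} and~\ref{lem:compare} finish this case.

\medskip\noindent
\emph{Part (v).} If a cycle of a queue starts in $(t,t+K]$, its workload and residual interarrival time at $t$ are at most $K$. So, by Lemma~\ref{lem:meet}, there is a.s.\ an integer $K$ such that
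\begin{equation}\label{eq:small}
\max(\widehat W_1,W_2,R_{e,1},R_{e,2})\le K
\end{equation}
at infinitely many integer times. Fix $K$, and let $\theta_n$ be the first integer time $\ge n$ at which \eqref{eq:small} holds. By time $\theta_n+K$, all customers present in the two queues at $\theta_n$ have left, and each queue has had a new arrival. In each queue, consider the customers who arrive at, or at most $K$ after, this first new arrival. Their number, their service times and the interarrival times following them add up to a bound for $U(\theta_n+K)$. Given $\theta_n<\infty$, the law of this bound does not depend on $n$. Lemma~\ref{lem:fatou}, applied for each $K$, gives $\liminf_tU(t)<\infty$ a.s., and Lemma~\ref{lem:compare} completes the proof. \qed

\section{General $k$-station cascade system}\label{sec:k}

Now let there be $k$ stations with independent $i.i.d.$ input sequences. For $i<k$, station $i+1$ assists station $i$ by the rule of Section~\ref{sec:two}, with threshold $c_i\ge1$ and service rate $\nu_i=\mu_{i|(i+1)}$. In this section the arrivals are regular, and stable means positive Harris recurrent. Stations $i,\dots,k$ form a Markov process by themselves. When it is stable, let $p_i$ be its stationary probability of $Q_i=0$. We start from the known implicit criterion.

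\begin{proposition}[Lemma 5.1 and Theorem 5.1 of \cite{MM}; Theorem 1 of \cite{KK}]\label{pro:k}
Station $k$ is stable if and only if $\rho_k<1$. For $i<k$, stations $i,\dots,k$ are stable if and only if stations $i+1,\dots,k$ are stable and $\lambda_i<\mu_i+\nu_ip_{i+1}$. Moreover, $p_i>0$ whenever it is defined.
\end{proposition}

We first find what the rates alone can guarantee. For $k=2$, the condition below reduces to \eqref{eq:MM}.

\begin{theorem}\label{thr:free}
Fix $k\ge2$, the thresholds and the rates. The system is stable for all distributions with these rates and regular arrivals if and only if $\rho_k<1$ and, for each $i<k$,
\begin{equation}\label{eq:free}
\rho_i\le1\qquad\text{or}\qquad\lambda_i<\mu_i+\nu_i(1-\rho_{i+1}).
\end{equation}
\end{theorem}

\begin{proof}
If stations $i+1,\dots,k$ are stable, then $p_{i+1}>0$. Also $p_{i+1}\ge1-\rho_{i+1}$, because the completion rate $\mu_{i+1}(1-p_{i+1})$ cannot exceed $\lambda_{i+1}$. Sufficiency follows from Proposition~\ref{pro:k} by backward induction.

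The condition $\rho_k<1$ is necessary. Suppose that \eqref{eq:free} fails for some $i$. Then there is $\delta\in(0,1)$ with
\[
1-\rho_{i+1}\le\delta\le(\lambda_i-\mu_i)/\nu_i .
\]
Put $a=(1-\delta)/\lambda_{i+1}$, so that $a\le1/\mu_{i+1}$. Let the interarrival times of class $i+1$ be $a+e_j$, where $e_j$ is exponential with mean $\delta/\lambda_{i+1}$. Let its service times take values in $\{a,2a,\dots\}$ with mean $1/\mu_{i+1}$. Take all other distributions exponential.

A period with $Q_{i+1}>0$ that begins with an arrival consists of complete services, so its length is $na$ for some integer $n$. Suppose that the next such period begins $m$ arrivals later. Then $m\le n$, because $n$ interarrival times add up to more than $na$. Hence the time between the two periods is at most the sum of the $m$ corresponding variables $e_j$. If the system were stable, the strong law would give $p_{i+1}\le\lambda_{i+1}\EE e_1=\delta$. Then $\lambda_i\ge\mu_i+\nu_ip_{i+1}$, contrary to Proposition~\ref{pro:k}.
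\end{proof}

For fixed types of distributions the stability region can be larger. A set is called semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. The region \eqref{eq:MM} is semialgebraic. We show that this property is lost at $k=3$, and that the cause is the corner studied above.

\begin{theorem}\label{thr:alg}
Let all distributions be exponential, and fix the thresholds.
\begin{itemize}
\item[(i)] Let $k=3$, $\lambda_2=\mu_2=\mu_3=1$, $\lambda_3=1-\eps$ with $0<\eps\le1/2$, and fix $\nu_2=r>0$. The system is stable if and only if $\lambda_1<\mu_1+\nu_1r(\eps-w(\eps))$, where $w(\eps)>0$ does not depend on $\lambda_1,\mu_1,\nu_1$ and satisfies
\begin{equation}\label{eq:exponent}
\lim_{\eps\downarrow0}\frac{\log w(\eps)}{\log\eps}=2-\kappa,\qquad\kappa=\frac2\pi\arctan r .
\end{equation}
\item[(ii)] For every $k\ge3$, the set of rate vectors for which the system is stable is not semialgebraic.
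\end{itemize}
\end{theorem}

\begin{proof}
The chain $(Q_2,Q_{2|3},Q_3)$ is irreducible on its possible states, and positive recurrent by \eqref{eq:MM}. In this proof, $\PP$ and $\EE$ refer to its stationary law. Let $w=\PP(Q_{2|3}=Q_3=0)$. Flow balance for class 2 reads $1=(1-p_2)+r(\eps-w)$. So $p_2=r(\eps-w)$, and Proposition~\ref{pro:k} gives the criterion in (i).

The event defining $w$ is a finite set of states, since it forces $Q_2\le c_2$. All nonzero transition rates are bounded above and below uniformly in $\eps$. Hence every fixed nonempty finite set of states has probability between $cw$ and $Cw$.

Write $z=Q_2+Q_{2|3}$, $y=Q_3$ and $\nabla f=f(z,y+1)-f(z,y)$. On functions of $(z,y)$, the generator is $L=L_0-\eps\nabla$, where
\begin{align*}
L_0f={}&f(z+1,y)-f(z,y)+\nabla f+1(y>0)[f(z,y-1)-f(z,y)]\\
&+\{1(Q_2>0)+r1(Q_{2|3}=1,y=0)\}[f(z-1,y)-f(z,y)].
\end{align*}
Since the rates are bounded, $\EE L_0f=\eps\,\EE\nabla f$ for every integrable $f$.

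\emph{Step 1: a moment bound.} Let $V=z+ry$ and $h=1(Q_2=0)+r1(Q_{2|3}=y=0)$. Then $LV=h-r\eps$ and $\EE h=p_2+rw=r\eps$. As $z\le c_2$ when $h>0$, we get $LV^2\le-2r\eps V+C(1+yh)$. The comparison theorem \cite[Theorem 14.3.7]{MTb}, applied to the uniformized chain, yields $\eps\,\EE V\le C(1+\EE[yh])$. Now $\PP(y=j)=\eps(1-\eps)^j$. With $m=\lceil\eps^{-1}\log(1/\eps)\rceil$,
\[
\EE[yh]\le m\,\EE h+(1+r)\EE(y-m)^+\le C\log(1/\eps).
\]
Therefore $\EE V\le C\eps^{-1}\log(1/\eps)$.

\emph{Step 2: test functions.} We perturb the harmonic function of Varadhan and Williams \cite{VW}, as is done for random walks in \cite{AIM}. Put $y=\varrho\cos\phi$ and $z=\varrho\sin\phi$. For a small fixed $s\ne0$, let
\[
f=\varrho^\beta\psi(\phi),\qquad\psi(\phi)=\cos((\kappa+s)\phi-s^3),\qquad\beta=\kappa+s+s^3 .
\]
As $\varrho\to\infty$, Taylor's formula gives
\[
L_0f=\begin{cases}
(\beta^2-(\kappa+s)^2)\psi(\phi)\varrho^{\beta-2}+O(\varrho^{\beta-3}),&Q_2>0,\ y>0,\\
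(\kappa+s)\sin(s^3)\varrho^{\beta-1}+O(\varrho^{\beta-2}),&Q_2=0,\\
-(\psi'(\pi/2)+r\beta\psi(\pi/2))\varrho^{\beta-1}+O(\varrho^{\beta-2}),&y=0.
\end{cases}
\]
With $\omega=(\kappa+s)\pi/2$, the last coefficient is $(\kappa+s)(\tan\omega-r)\cos\omega+O(s^3)$. Recall that $0<\kappa<1$ and $\tan(\kappa\pi/2)=r$. So, for small $|s|$, we have $0<\beta<1$ and $\psi>0$ on $[0,\pi/2]$, and all three leading coefficients have the sign of $s$. At $s=0$ we have $\partial f/\partial y=\kappa\varrho^{\kappa-1}\cos((1-\kappa)\phi)>0$, and this positivity persists for small $|s|$. Hence, outside a finite set $F$ of states that does not depend on $\eps$,
\[
sL_0f>0,\qquad c(1+\varrho)^{\beta-1}\le\nabla f\le C(1+\varrho)^{\beta-1}.
\]

\emph{Step 3: bounds on $w$.} Let $s<0$. From $\EE L_0f=\eps\,\EE\nabla f$, $\PP(F)\le Cw$, Jensen's inequality and Step 1,
\[
w\ge c\eps\,\EE(1+\varrho)^{\beta-1}\ge c\eps(1+\EE\varrho)^{\beta-1}\ge c\,\eps^{2-\beta}(\log(1/\eps))^{\beta-1}.
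\]
Let $s>0$, and put $g=\max(f,M)$ with $M>\max_Ff$. Where $f\le M$, the function $g$ is at its minimum, so $L_0g\ge0$. Where $f>M$, we have $L_0g\ge L_0f>0$. Keeping one fixed state of the second kind,
\[
cw\le\EE L_0g=\eps\,\EE\nabla g\le C\eps\,\EE(1+y)^{\beta-1}\le C\eps^{2-\beta}.
\]
Letting $s\to0$ from both sides proves \eqref{eq:exponent}.

\emph{Step 4: proof of (ii).} Use the system of (i) as the last three stations, with $r$ chosen so that $\kappa$ is irrational. Give all preceding stations fixed loads below one. By Proposition~\ref{pro:k}, they do not affect the criterion. If the stability region were semialgebraic, then $w(\cdot)$ would be a semialgebraic function by the Tarski--Seidenberg theorem. A positive semialgebraic function is asymptotic to $C\eps^q$ as $\eps\downarrow0$ for some rational $q$, by its Puiseux expansion (see \cite{BCR}). This contradicts \eqref{eq:exponent}.
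\end{proof}

\section{Concluding remarks}\label{sec:end}

For two stations under Assumption~\ref{ass:nd}, the rates alone decide the type of the system everywhere except at $\rho_1=\rho_2=1$, where the distributions matter. Three questions remain. We have no exact criterion at that corner when an interarrival time has infinite variance. Without regular arrivals, Theorem~\ref{thr:main}(i) gives tightness but says nothing about existence or uniqueness of a stationary law. Finally, for $k\ge3$ we have not separated null recurrence from transience on the boundary. The proof of Lemma~\ref{lem:passage} uses the independence of successive busy periods of the assisting station, and this fails when that station is itself assisted.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}

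Consider one of the following sequences of items: the interarrival times of a class, the service times of class $1$ or $1|2$, or the cycles of station 2. Let $\xi_n$ be the length of item $n$, and $s_n$ the time at which item $n+1$ begins. Let $H=I_2$ for class $1|2$, and $H(u)=u$ otherwise. Let $\G_n$ be generated by the first $n$ items and all input outside this sequence. Put $\ell_n=H(s_n,t]$ if $s_n\le t$, and $\ell_n=-\infty$ otherwise. Then $\ell_n$ is $\G_n$-measurable and $\ell_{n+1}\le\ell_n-\xi_{n+1}$.

If item $n+1$ is in progress at time $t$, then $0\le\ell_n\le\xi_{n+1}$. Apply Lemma~\ref{lem:deadline} with $\eta_n=\xi_n$, and with $\zeta_n$ equal to $\xi_n$ or, for cycles, to the supremum of $Q_2+W_2$ over the cycle. Together with \eqref{eq:initial}, this proves (a).

Next, associate with class-1 arrivals, class-$v$ services and cycles the respective functions
\[
g(u)=A_1(u)-(\lambda_1+\eps)u,\quad(\mu_v-\eps)B_v(u)-N_v(B_v(u)),\quad(1-\rho_2-\eps)u-I_2(u).
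\]
In each case, the increments of $g$ over successive items are $i.i.d.$ with negative mean. The \emph{block} starting with item $n+1$ ends with the first item at which the sum of these increments, counted from item $n+1$, is nonpositive. Let $\eta_{n+1}$ be the total length of its items, which has finite mean by Wald's identity. Let $\zeta_{n+1}$ be the largest rise of $g$ above its initial value during the block. Both are functions of items $n+1,n+2,\dots$, so Lemma~\ref{lem:deadline} applies.

Suppose that the items run without a pause on the clock $H$ from $s_n$ to $t$, and cut them into successive blocks. Complete blocks do not increase $g$. An incomplete last block starts at some $s_m$ with $0\le\ell_m\le\eta_{m+1}$. Hence $g(s_n,t]\le\zeta^*$. We extend this bound to an arbitrary starting time $s\le t$.
\begin{itemize}
\item For arrivals, $g$ rises by at most $1$ up to the first arrival after $s$. So $g(s,t]\le1+\zeta^*$.
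\item During a cycle, $g$ first increases and then decreases. So $g(s)\ge\min\{g(T_n),g(T_{n+1}\wedge t)\}$ if $T_n\le s<T_{n+1}$. Allowing also $s<T_0$, we get $g(s,t]\le B_2(T_0)+\zeta^*$, which proves (b).
\item For services, assume that $Y(s,t]=0$. If class $v$ receives no effort in $(s,t]$, then $g(s,t]=0$. Otherwise consider the first service that receives effort there. If it is item $n+1$, then $g(s_n)\le g(s)$ and there is no pause from $s_n$ to $t$. If it is the initial residual service, it contributes at most $\mu_vK$. So $g(s,t]\le\mu_vK+\zeta^*$.
\end{itemize}
Finally, let $s=\sup\{u\le t;\,Z(u)\le b\}$, with $s=0$ if this set is empty. Then $Z(s)\le\max(K,b+1)$ and $Y(s,t]=0$. Adding the bounds for arrivals and for the two service classes in \eqref{eq:Z} gives (c). Take for $\Delta(t)$ the sum of all the bounds obtained. \qed

\subsection{Proof of Lemma \ref{lem:meet}}\label{app:meet}

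The event in question depends only on the two sequences of cycle lengths, and not on $T_0$ and $\widehat T_0$. So we may start both queues empty, with independent stationary arrival processes. By Campbell's formula, the epochs at which cycles of queue $i$ start have intensity $u_i(t)$, where $u_i(t)/\lambda_i$ is the Palm probability that a customer has zero waiting time if the queue was started empty $t$ time units earlier. As in Loynes' construction, an earlier start can only add work. Thus $u_i$ is nonincreasing and at most $\lambda_i$. We first prove
\begin{equation}\label{eq:sqrt}
\int_0^tu_i(s)\,ds\ge c\sqrt t-C,\qquad t\ge0 .
\end{equation}

Drop the index $i$. The idle period $\iota$ of a cycle is the absolute value of the first weak descending ladder height of the centered nondegenerate walk with steps $\tau_s-\tau_e$. Let $\Lambda$ be the renewal measure of its strict ascending ladder heights, so that $\Lambda[0,y]\le C(1+y)$. By duality \cite[Chapter VIII]{As},
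\[
\EE\iota=\int_{[0,\infty)}\EE(\tau_e-\tau_s-y)^+\Lambda(dy)\le C\,\EE[\tau_e(1+\tau_e)]<\infty .
\]
The first arrival epoch also has finite mean. By Wald's identity, the idle time $I(t)$ up to $t$ therefore satisfies $\EE I(t)\le C+\EE\iota\int_0^tu(s)\,ds$.

The work $V(t)$ arriving in $(0,t]$ has mean $t$, so $\EE I(t)\ge\EE(t-V(t))^+=\frac12\EE|V(t)-t|$. This is at least $c\sqrt t$ for large $t$. Indeed, if $\tau_e$ is not constant, use $\EE|V(t)-t|\ge\EE|A(t)/\lambda-t|$ and the renewal central limit theorem. If $\tau_e$ is constant, then $|A(t)-\lambda t|\le1$, and the Marcinkiewicz--Zygmund inequality gives $\EE|\sum_{j\le n}(\tau_s(j)-1/\mu)|\ge c\sqrt n\,\EE|\tau_s-1/\mu|$. This proves \eqref{eq:sqrt}.

By \eqref{eq:sqrt}, $\int_0^tu_i\ge\int_0^t\gamma-C$ for all $t$, where $\gamma(t)=c(1+t)^{-1/2}$ with a smaller $c$. A bounded nonincreasing nonnegative function is, almost everywhere, a mixture of indicators of initial intervals. Using this first for $u_2$ and then for $\gamma$,
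\[
\int_0^\infty u_1u_2\ge\int_0^\infty\gamma u_2-C\ge\int_0^\infty\gamma^2-C=\infty .
\]
By independence and monotonicity,
\begin{equation}\label{eq:green}
\sum_{m,n}\PP(|T_m-\widehat T_n|\le1)\ge\int_1^\infty u_1(t)u_2(t)\,dt=\infty .
\end{equation}

Suppose that the lemma fails. By the Hewitt--Savage law for the pairs of cycle lengths, $|T_m-\widehat T_n|\to\infty$ a.s.\ as $m+n\to\infty$. Cycle lengths are unbounded, because $\PP(\tau_{s,2}>\tau_{e,2})>0$. So, for some integer $L$, the event
\[
F=\{T_1-T_0>2\}\cap\{|(T_m-T_0)-(\widehat T_n-\widehat T_0)|>2\text{ whenever }m+n\ge L\}
\]
has positive probability. Let $F_{m,n}$ be the event that $|T_m-\widehat T_n|\le1$ and that $F$ occurs for the sequences shifted by $m$ and $n$. Its probability is $\PP(F)\PP(|T_m-\widehat T_n|\le1)$, so $\sum_{m,n}\PP(F_{m,n})=\infty$ by \eqref{eq:green}.

If $F_{m,n}$ occurs, $m'>m$ and $n'\le n$, then $T_{m'}-\widehat T_{n'}>1$. Hence the pairs $(m,n)$ for which $F_{m,n}$ occurs form a chain in the coordinatewise order. By the definition of $F$, their values of $m+n$ differ by less than $L$. So at most $L$ of these events occur, which is a contradiction. \qed

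\subsection{Proof of Theorem \ref{thr:example}}\label{app:example}

Fix $\max(q,4/3)<\alpha<2$ and $1/2<\beta<1/\alpha$. Let $\lambda_i=\mu_i=1$ for $i=1,2$, let $\PP(\tau_{e,1}>y)=(1+y/(\alpha-1))^{-\alpha}$, and take all other distributions exponential. The point is that the assistance from station 2 is of smaller order than the fluctuations at station 1.

Generate the completions at station 1 by a unit Poisson process $\Pi$, whose points are ignored when $Q_1=0$. Let $t_j$ be the class-1 arrival epochs and $\chi_j=1-\Pi(t_j,t_{j+1}]$. Define $M_1=0$ and $M_{j+1}=(M_j+\chi_j)^+$. By the law of the iterated logarithm, $I_2(t)=o(t^\beta)$ a.s. At most $1+N_{1|2}(I_2(t))$ customers are transferred by time $t$, and $t_j/j\to1$. Since $M_j=\max_{l\le j}(\chi_l+\dots+\chi_{j-1})$, flow balance gives
\begin{equation}\label{eq:lower}
Q_1(t_j-)\ge M_j-o(j^\beta)\qquad\text{a.s.}
\end{equation}

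The walk $S_j=\chi_1+\dots+\chi_j$ is centered, is skip-free upward, and lies in the domain of normal attraction of an $\alpha$-stable law. The local limit theorem gives $\PP(S_j=h)\le Cj^{-1/\alpha}$. By the hitting time theorem, $S$ first reaches an integer $h\ge1$ at time $j$ with probability $(h/j)\PP(S_j=h)$. Since $M_{n+1}$ has the law of $\max_{0\le j\le n}S_j$, summing over $j>n$ yields $\PP(M_{n+1}<h)\le Chn^{-1/\alpha}$.

By the functional limit theorem, $\PP(\max_{j\le m}S_j\le Cm^{1/\alpha})\ge1/2$ for all $m\ge1$ and a suitable $C$. The strong Markov property now gives
\begin{equation}\label{eq:win1}
\PP\Big(\min_{j\le l\le j+m}M_l\le h\Big)\le2\PP(M_{j+m}\le h+Cm^{1/\alpha})\le C(h+m^{1/\alpha})j^{-1/\alpha}.
\end{equation}
The critical $M/M/1$ queue satisfies $\PP(Q_2(t)\le h)\le C(h+1)t^{-1/2}$. The same argument therefore gives, for fixed $K$,
\begin{equation}\label{eq:win2}
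\PP\Big(\min_{s\le u\le s+D}Q_2(u)\le K\Big)\le C\sqrt{(1+D)/s}.
\end{equation}

Let $n$ be a large power of $2$, and put $h=\lceil n^\beta\rceil$ and $m=\lceil h^\alpha\rceil\le n$. Cover $[n,2n]$ by at most $Cn/m$ integer intervals $[j,j+m]$ with $j\ge n$. Call such an interval \emph{bad} if $M_l\le h$ for some $l$ in it and $Q_2(u)\le K$ for some $u\in[t_j-K,t_{j+m}]$.

For $D=t_{j+m}-t_j$, truncating the interarrival times at $m^{1/\alpha}$ gives $\EE|D-m|\le Cm^{1/\alpha}$. Also $\sqrt{1+D}\le2\sqrt m+|D-m|/\sqrt m$. The process $Q_2$ is independent of $(t_j)$ and $\Pi$. Conditioning on these and using \eqref{eq:win1} and \eqref{eq:win2}, the probability that $t_n\ge n/2$ and some interval is bad is at most
\[
\frac{Cn}{m}\cdot\frac{\sqrt m\,(m/n)^{1/\alpha}+m^{1/\alpha-1/2}}{\sqrt n}
=C(m/n)^{1/\alpha-1/2}+Cn^{1/2}m^{1/\alpha-3/2}.
\]
The first term is bounded by a negative power of $n$, since $\alpha\beta<1$ and $\alpha<2$. The second is at most $Cn^{1-3\alpha/4}$, since $m\ge n^{\alpha/2}$, and this power is also negative. By the Borel--Cantelli lemma, a.s.\ no interval is bad for large $n$.

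If $|X(u)|\le K$, then $Q_2(u)\le K$, and the next class-1 arrival epoch $t_l$ satisfies $t_l\le u+K$ and $Q_1(t_l-)\le K$. For large $u$, \eqref{eq:lower} would then make an interval containing $l$ bad. Hence $|X(u)|>K$ for all large $u$, a.s. Since $K$ is arbitrary, the theorem follows. \qed

\end{document}
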